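# Conservation Laws Characterize the Feedback Processes Whose Time Averages Obey d-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear structural equation models on directed cyclic graphs are read as equilibria of feedback processes, and Spirtes (1995) asked which processes have equilibria of this kind. This paper answers the question for noisy processes observed through their time averages. For mechanisms with compact state spaces, positive densities and fading memory, three properties are shown to be equivalent: the mechanism preserves d-separation when it is combined with others, its mean output is some function of its mean inputs, and it obeys a stock-and-flow conservation law. Such mechanisms can be highly non-linear, but they always produce a linear model with independent Gaussian errors. For networks containing other mechanisms, a sound and complete graphical criterion for conditional independence is obtained, in which non-linearity appears as latent confounding.

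## 1. INTRODUCTION

Directed cyclic graphs are the usual representation of non-recursive structural equation models (SEMs). For linear SEMs with independent errors, d-separation gives the conditional independence relations whether or not the graph has cycles (Spirtes, 1995, Koster, 1996), and methods for discovering feedback rely on this. Simultaneous equations, however, do not say what happens in time. Spirtes ended his paper by asking what kinds of causal process have such a model as their equilibrium.

Most answers require the errors to stay fixed, or to converge, while the system settles (Fisher, 1970, Mooij et al., 2013, Rubenstein et al., 2017, Bongers et al., 2018). If the noise is continually renewed, the state at a single instant generally has a different law (see Lauritzen and Richardson, 2002). Entire sample paths satisfy Markov properties (Boeken and Mooij, 2026), but they are often not recorded. What remains is Fisher's proposal that the variables of a SEM are averages over long intervals. Gong et al. (2017) justified it for linear autoregressions with renewed noise. Fan et al. (2024) considered non-linear processes on three-variable acyclic graphs. They showed that averaging can destroy the independence in a chain or fork, restated that independence as an integral identity, and found sufficient conditions of partial linearity. To my knowledge, neither a necessary and sufficient condition on mechanisms nor a separation criterion has been available for averages of non-linear processes.

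Both are given here. The condition is that, in expectation, the output of a mechanism plus the change in some stock equals a linear function of its inputs. It will be shown that this condition is equivalent to the Markov property for averages, and also to the existence of any structural equation for averages at all. Linearity of the equations, and independence and normality of the errors, are then consequences. It will also be shown that the averages of an arbitrary process in the class considered follow a linear SEM on the same directed graph, with errors correlated in a pattern that can be read from the graph.

Several tools are borrowed. The conservation law is a controlled version of the coboundary equation of Livšic (1971), and it has the form of a shaped reward (Ng et al., 1999). The proofs use the martingale approximation of Gordin (1969), the relative values of Howard (1960), and a coupling of the kind in Bressaud et al. (1999). Pfeffer (2001) proved that a memoryless conditional distribution propagates marginals exactly when it is additive, which is a static precursor of one of the equivalences below.

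Section 2 defines causal processes and their aggregate laws. Section 3 characterizes the mechanisms that lead to linear SEMs, and Section 4 treats all other mechanisms. Proofs are in the Appendix.

## 2. DIRECTED GRAPHS AND CAUSAL PROCESSES

Let $G$ be a directed graph on a finite set $\mathbf V$. Cycles are allowed, but not edges from a vertex to itself. Each vertex is its own ancestor and descendant. d-separation is as in Spirtes (1995); two sets are d-separated given $\mathbf Z$ just when all pairs of their members are. A law has the **global directed Markov property** for $G$ if every d-separation in $G$ is a conditional independence in that law.

A **Gaussian linear SEM** on $G$ is a system $X=BX+\varepsilon$ in which $b_{vw}=0$ unless $w\to v$, the matrix $I-B$ is invertible, and the errors are independent centered normal variables with positive variances. The following is contained in Theorems 1 and 3 of Spirtes (1995).

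**Lemma 1:** Every Gaussian linear SEM on $G$ has the global directed Markov property for $G$. If $v$ and $w$ are not d-separated given $\mathbf Z$, their partial correlation given $\mathbf Z$ is non-zero in some such SEM.

To describe a process, give each vertex $v$ a state space $A_v$, and give each state $a$ a real **value** $x(a)$. The value need not determine the state. Time is divided into periods, and in each period the vertices take turns, in a fixed order, producing new states.

Between two turns of $v$, each parent of $v$ takes one turn. The states they produce form the **input** $u=(u_1,\dots,u_k)$ of $v$, and the state that $v$ then produces is its **output** $a$. The **history** $h$ of $v$ is the infinite sequence of its earlier input-output pairs, and $hua$ denotes $h$ extended by $(u,a)$. A **mechanism** is a probability kernel $q(da\mid h,u)$. In a **causal process** on $G$, the law of each output, given all earlier turns of all vertices, is specified by the mechanism of its vertex. Thus there are no hidden common causes. Simultaneous updating is a special case, since a mechanism may ignore an input until the next period.

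Write $X_{v,t}$ for the value of $v$ in period $t$, put $S_v(T)=\sum_{t=1}^T X_{v,t}$, and let $S(T)$ be the vector of these totals.

A function of a history is **fading** if it is continuous in the product topology and, for some $C$ and $\theta<1$, it changes by at most $C\theta^n$ between histories that agree in their last $n$ entries. If the function has further arguments, the bound must be uniform in them. A mechanism is **regular** if:

1. the state spaces of the vertex and its parents are compact metric spaces, each with a reference probability measure $\nu$ of full support and a continuous non-constant value function;
2. the kernel has a strictly positive density $q(a\mid h,u)$ with respect to $\nu$, jointly continuous and fading in $h$.

A process is regular if all its mechanisms are. Any process with finitely many states, non-constant values, finite memory and positive transition probabilities is regular.

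**Lemma 2:** A regular process has a unique stationary law, which is ergodic and has full support. Let $\mu$ be the stationary mean of the values. There is a positive definite matrix $\Sigma$ such that, from the stationary law or any fixed initial past, $\mathrm{Cov}(S(T))/T\to\Sigma$ and $T^{-1/2}(S(T)-T\mu)$ converges in law to $N(0,\Sigma)$.

Call $\mu$ the **long-run mean** and $N(0,\Sigma)$ the **aggregate law** of the process. The aggregate law describes the fluctuations of averages taken over long intervals.

**Lemma 3:** For each regular mechanism $q$ there is a regular mechanism $q^\circ$, depending only on present and past inputs, with the following property. If $q$ is started from any history and fed any prescribed inputs, the density of its $t$-th output is within $C\kappa^t$ of that given by $q^\circ$, for fixed constants $C$ and $\kappa<1$.

Call $q^\circ$ the **open-loop version** of $q$.

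## 3. PROCESSES THAT ARRIVE AT LINEAR STRUCTURAL EQUATION MODELS

A mechanism is **balanced** if there are a constant $c$, **coefficients** $b_1,\dots,b_k$, and a measurable function $s$ of the history, the **stock**, such that for all $h$ and $u$

$$\int\big[x(a)+s(hua)\big]\,q(da\mid h,u)-s(h)\;=\;c+\sum_{j=1}^k b_j\,x(u_j). \tag{1}$$

For regular mechanisms the stock is required to be bounded. Equation (1) says that whatever flows in is, in expectation, either released or stored. It leaves the timing of the release free, and also the shape of the noise.

For example, the autoregression $Y_t=\phi Y_{t-1}+\beta U_t+e_t$, with $|\phi|<1$ and centered noise, is balanced with stock $\phi Y_t/(1-\phi)$ and coefficient $\beta/(1-\phi)$. So is any store that receives a noisy linear inflow and releases it by an arbitrary rule that keeps the contents bounded. A neuron that accumulates its input and emits the integer part is of this kind. A regular example with states $\pm1$ is the mechanism whose output has conditional mean

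$$\tfrac14\,(U_t+U_tU_{t-1}-U_{t-1}U_{t-2}).$$

Its stock is $-U_tU_{t-1}/4$.

When all mechanisms are balanced, collect their coefficients in a matrix $B$ and their constants in a vector $c$. The first theorem requires no regularity.

**Theorem 1:** Suppose that every mechanism of a causal process on $G$ is balanced, and that the values and stocks have second moments bounded in time. Then

$$(I-B)\,S(T)=Tc+M(T)+O(1),$$

where the remainder is bounded in $L^2$ and the components of $M(T)$ are centered and pairwise uncorrelated. If the process is also stationary and ergodic and $I-B$ is invertible, then $T^{-1/2}(S(T)-ES(T))$ converges in law to $(I-B)^{-1}\varepsilon$, where the components of $\varepsilon$ are independent centered normal variables.

This extends the limit laws known for linear autoregressions, and parallels the one for linear Hawkes processes (Bacry et al., 2013). The main result is its converse.

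**Theorem 2:** For a regular mechanism $q$ with $k$ inputs, the following are equivalent.

(i) $q$ is balanced.

(ii) There is a function $F$ such that, in every regular process, a vertex with mechanism $q$ has long-run mean equal to $F$ of the long-run means of its parents.

(iii) In every regular process in which one vertex has mechanism $q$ and all others have balanced mechanisms, the aggregate law is that of a Gaussian linear SEM on the graph of the process.

(iv) In every such process, the aggregate law has the global directed Markov property for the graph of the process.

If these conditions fail, then (iv) fails in a process on $k+3$ vertices whose other mechanisms are all balanced with zero coefficients.

A balanced mechanism with zero coefficients is one whose long-run mean nothing can influence. By Theorem 2, the balanced mechanisms form the largest class of regular mechanisms that contains these and can be combined freely without violating d-separation.

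Condition (ii) says that manipulating an average is unambiguous in the sense of Spirtes and Scheines (2004): the effect does not depend on how the average is brought about. Hausman and Woodward (1999) argued that modularity of this kind implies the causal Markov condition. For time averages the two are equivalent. Nothing is assumed about $F$, yet (1) makes it affine. So a non-linear structural equation may describe the response of a regular mechanism to constant inputs, but it cannot describe the response to the averages of arbitrary fluctuating ones.

Balance is easy to check. If there are finitely many states and the memory has length $n$, the proof shows that the stock can be taken to depend on the last $n$ entries. Then (1) is a finite linear system in $s$, $b$ and $c$.

The SEMs that occur can be described exactly. Let $|B|$ be the matrix of absolute values of the entries of $B$.

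**Theorem 3:** The aggregate laws of regular processes on $G$ with balanced mechanisms are exactly the laws of Gaussian linear SEMs on $G$ in which $|B|$ has spectral radius less than one.

This is the condition of Chazan and Miranker (1969) for convergence under arbitrary delays. Lacerda et al. (2008) assume stability in order to choose among equivalent cyclic models; here a stability condition is derived.

For example, take the graph of Spirtes's Figure 2, with edges $X_1\to X_3$, $X_2\to X_4$ and $X_3\rightleftarrows X_4$, and suppose the first two edges have non-zero coefficients. The product of the coefficients around the cycle is $\sigma_{14}\sigma_{23}/(\sigma_{13}\sigma_{24})$, so Theorem 3 gives $|\sigma_{14}\sigma_{23}|<|\sigma_{13}\sigma_{24}|$. The Markov equivalent graph with $X_1\to X_4$ and $X_2\to X_3$ gives the opposite inequality. The aggregate law therefore distinguishes the two graphs.

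## 4. ARBITRARY NON-LINEAR PROCESSES

Outside feedback loops a weaker condition than balance is enough. Let $g$ range over histories of inputs, and let $m(gu)$ be the mean output of $q^\circ$ at input $u$ after $g$. A regular mechanism is **weakly balanced** if, for some constants and some bounded function $s$ of the input history,

$$m(gu)+s(gu)-s(g)=c+\sum_{j=1}^k b_j\,x(u_j)\qquad\text{for all } g,u. \tag{2}$$

The two notions differ. Let the states be $\pm1$, and let $Y_t$ have conditional mean $Y_{t-1}U_t/2$. Under prescribed inputs the mean of $Y$ is multiplied by $\pm1/2$ in each period. So $m=0$, and the mechanism is weakly balanced.

Now close the loop by giving $U_t$ the conditional mean $Y_{t-1}/2$. The long-run means of $U$ and $Y$ are then $1/8$ and $1/4$. Independent inputs with mean $1/8$ would give $Y$ the mean $0$, so the mechanism is not balanced. As in Spirtes's counterexample for non-linear SEMs, a product term that is harmless in an acyclic graph becomes harmful on a cycle.

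Say that a vertex is **conserving** if its mechanism is balanced, or if it lies on no directed cycle and its mechanism is weakly balanced. Let $\mathbf N$ be a set of vertices about which nothing but regularity is known. Two distinct vertices are **confounded** if

1. one of them is in $\mathbf N$ and the other is its ancestor; or
2. both are in $\mathbf N$ and they have a common ancestor.

Form the **aggregate graph** $G^{\mathbf N}$ from $G$ by adding, for each confounded pair, a new parentless vertex with an edge into both members of the pair.

**Theorem 4:** (a) Suppose that in a regular process on $G$ every vertex outside $\mathbf N$ is conserving. Then the aggregate law is that of $(I-B)^{-1}\varepsilon$, where $B$ is supported on the edges of $G$, $\varepsilon$ is centered Gaussian, and distinct errors are uncorrelated unless their vertices are confounded. For disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$, if $\mathbf X$ is d-separated from $\mathbf Y$ given $\mathbf Z$ in $G^{\mathbf N}$, then $\mathbf X$ is independent of $\mathbf Y$ given $\mathbf Z$ in the aggregate law.

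(b) For every $G$ and $\mathbf N$ there is a regular process on $G$, with finitely many states and balanced mechanisms outside $\mathbf N$, whose aggregate law has no other conditional independence relations.

The criterion can be evaluated in polynomial time. In the chain $X\to Y\to Z$, the independence of $X$ and $Z$ given $Y$ is guaranteed when $\mathbf N=\{Y\}$, but not when $\mathbf N=\{Z\}$. In the four-vertex graph of Section 3 with $\mathbf N=\{X_4\}$, the marginal independence of $X_1$ and $X_2$ survives, and their independence given $\{X_3,X_4\}$ does not.

Spirtes's collapsed graph alters only the edges into cycles. The aggregate graph keeps every edge, and confounds each vertex of $\mathbf N$ with all its ancestors, whether or not there are cycles. Since ancestor relations in $\mathbf V$ are unchanged, a discovery procedure that is correct for linear models with cycles and latent variables (for example Strobl, 2019) remains correct for the aggregate law, provided that law is faithful to $G^{\mathbf N}$. It does not need to know $\mathbf N$.

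Finally, weak balance is exactly the right condition in the absence of feedback.

**Theorem 5:** A regular mechanism is weakly balanced if and only if it satisfies any one of conditions (ii), (iii) and (iv) of Theorem 2, restricted to processes on acyclic graphs.

In particular, every balanced regular mechanism is weakly balanced.

## 5. CONCLUSION

For time averages of regular processes, a linear SEM with independent errors is the expression of one conservation law for each variable. Where such a law is missing, the directed graph survives but independence of the errors is no longer guaranteed.

The converse results have definite limits. They classify mechanisms by their behavior across environments, and a single process may still satisfy an independence by accident. They concern the limit of long intervals. They also assume compact state spaces and fading memory, so they do not cover errors that stay fixed forever. Does Theorem 2 hold for unbounded variables under a drift condition, or in continuous time? Which mechanisms preserve d-separation when each variable is summarized by several statistics of its path? Can the set $\mathbf N$ be estimated from averages collected under several regimes?

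## APPENDIX: PROOFS

**Lemma 4:** Let a sequence be extended one random entry at a time, by a rule that may vary with time. Suppose that, for sequences agreeing in their last $i$ entries, the laws of the next entry are within total variation distance $\gamma_i=\min(1-\delta,C\theta^i)$, where $0<\delta,\theta<1$ and $C\ge1$. Then two copies that initially agree in their last $i$ entries can be coupled so that the length $J_n$ of their final agreement after $n$ steps satisfies $E\theta^{J_n}\le C'\kappa^n\theta^i$. The constants $C'$ and $\kappa<1$ depend only on $\delta$, $C$ and $\theta$.

*Proof.* Couple maximally at each step. Put $p_i=1-\prod_{l\ge i}(1-\gamma_l)$ and $p_\infty=0$. This sequence is decreasing, $p_0<1$, and

$$(1-\delta)\theta^i\le\gamma_i\le p_i\le C\theta^i/(1-\theta).$$

Given $J_n=i$, the conditional expectation of $p_{J_{n+1}}$ is at most

$$\gamma_ip_0+(1-\gamma_i)p_{i+1}=p_i-\gamma_i(1-p_0)\le\kappa p_i,$$

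where $\kappa=1-(1-p_0)(1-\delta)(1-\theta)/C$. Iterate, and compare $p_i$ with $\theta^i$. ∎

**Proof of Lemma 2.** Regard the states of one period as one entry of a sequence $\omega$. The density of the next entry is the product of the densities of the mechanisms. It is fading and, by compactness, bounded below, so Lemma 4 applies. Let $P$ be the transition operator, which preserves continuity. For fading $f$, after enlarging $\theta$ if necessary,

$$|P^nf(\omega)-P^nf(\omega')|\le C_f\,\kappa^n\theta^i \tag{3}$$

whenever $\omega$ and $\omega'$ agree in their last $i$ entries.

Hence $P^nf$ converges uniformly and exponentially to a constant. Fading functions are dense among continuous ones, so there is a unique stationary law, and it is mixing. It has full support because the densities are bounded below.

Let $f$ be a centered linear combination of the latest values, and put $F=\sum_{n\ge0}P^nf$. Then $f=F-PF$, so $\sum_{t\le T}f(\omega_t)$ differs by a bounded amount from the sum of the martingale differences $F(\omega_t)-PF(\omega_{t-1})$. The central limit theorem for stationary ergodic martingale differences (Billingsley, 1961) gives the normal limit, and the covariances converge as well. Under the coupling, totals from a fixed past differ from stationary totals by $O(1)$ in $L^2$, so they have the same limits.

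If the limiting variance is zero, the martingale differences vanish almost surely. By continuity and full support they vanish everywhere. Thus $f(\omega)=F(\omega)-F(\omega z)$ for every $\omega$ and every next entry $z$. Taking $\omega=(\dots,z,z)$ shows that $f=0$. The value functions are non-constant, so the linear combination is trivial, and $\Sigma$ is positive definite. ∎

**Proof of Lemma 3.** Feed the same $t$ inputs to two copies of $q$ with different initial histories. By Lemma 4, applied to input-output pairs, the densities of their $t$-th outputs differ by at most $C\kappa^t$.

Given an infinite input history, start $q$ from a fixed history and feed it the last $t$ inputs. Starting earlier only averages over initial histories. So the density of the last output converges uniformly as $t\to\infty$, with error at most $C\kappa^t$. The limit $q^\circ$ is therefore continuous, bounded below and fading. ∎

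**Proof of Theorem 1.** For a vertex $v$ with a balanced mechanism, let $H_t$ be its history after its turn in period $t$, and let $u_w$ be its input from $w$ at that turn. Put

$$\eta_{v,t}=X_{v,t}+s(H_t)-s(H_{t-1})-c_v-\sum_w b_{vw}\,x(u_w).$$

By (1), $\eta_{v,t}$ has mean zero given all earlier turns, and it is determined at the end of its own turn. Terms belonging to different turns are therefore uncorrelated, whether or not they belong to the same vertex.

Put $M_v(T)=\sum_{t\le T}\eta_{v,t}$. The stock telescopes, and the inputs from $w$ sum to $S_w(T)$ up to two end terms. This proves the identity. In the stationary ergodic case the vectors $(\eta_{v,t})_v$ are stationary ergodic martingale differences with diagonal covariance matrix, and the martingale central limit theorem applies. ∎

**Lemma 5:** Let each row of $B$ be zero or consist of the coefficients of a balanced or weakly balanced mechanism in a given regular process. Then $|B|$ has spectral radius less than one. In particular $I-B$ is invertible.

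*Proof.* Let $r_v>0$ be the difference between the largest and smallest values of $v$. Feed the mechanism of $v$ a constant input $u$. By (1), or by (2) and Lemma 3, its expected outputs average to $c_v+\sum_w b_{vw}x(u_w)$. The output densities are at least some $\delta>0$, so all expected outputs lie in a fixed interval of length $(1-\delta)r_v$. Varying $u$ gives $\sum_w|b_{vw}|r_w<r_v$. Thus $|B|r<r$ for a positive vector $r$. ∎

**Proof of Theorem 2.** Taking stationary expectations in (1) shows that (i) implies (ii). Theorem 1 and Lemmas 2 and 5 show that (i) implies (iii), and (iii) implies (iv) by Lemma 1. It remains to show that if $q$ is not balanced, then (ii) and (iv) both fail. Call its vertex $Y$ and the parents $U_1,\dots,U_k$.

*Step 1: a candidate stock.* In the *reference process*, all inputs are drawn independently from their reference measures $\nu_1,\dots,\nu_k$. Let $P$ be its transition operator on histories of $Y$, and let $E_0$ be its stationary expectation. Let $y(h)$ be the last output value in $h$, and put $\bar y=E_0y$. Define

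$$s=\sum_{n\ge1}(P^ny-\bar y),\qquad D(h,u)=\int[x(a)+s(hua)]\,q(da\mid h,u)-s(h)-\bar y. \tag{4}$$

By (3), $s$ and $D$ are fading. Since $s-Ps=Py-\bar y$, the function $D(h,\cdot)$ has mean zero under the reference measures. If $q$ has memory $n$, then $s$ depends only on the last $n$ entries.

*Step 2: the defect.* Let $D_j$ be the integral of $D$ over $u_{j+1},\dots,u_k$ minus its integral over $u_j,\dots,u_k$. Then $D=\sum_jD_j$. Each $D_j$ is a function of $K=(h,u_1,\dots,u_{j-1})$ and $u_j$, with mean zero in $u_j$. Let $z_j$ be the value function of $U_j$ centered under $\nu_j$, and put

$$\sigma_j^2=\int z_j^2\,d\nu_j>0,\qquad \beta_j(K)=\sigma_j^{-2}\int D_jz_j\,d\nu_j,\qquad b_j=E_0\beta_j,$$

$$\alpha_j=D_j-b_jz_j,\qquad \Delta_j=E_0\int\alpha_j^2\,d\nu_j .$$

If every $\Delta_j$ is zero, then every $\alpha_j$ vanishes identically, by continuity and full support. In that case $D=\sum_jb_jz_j$, which is (1). So fix $j$ with $\Delta_j>0$, and drop the subscript from $z,\sigma,\beta,b,\alpha,\Delta$. Put $\zeta=\beta-b$ and $\psi(K)=\int\alpha D_j\,d\nu_j$. Then

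$$\int\alpha z\,d\nu_j=\sigma^2\zeta,\qquad E_0\zeta=0,\qquad E_0\psi=\Delta+b\sigma^2E_0\zeta=\Delta .$$

Let $K_n$ be the value of $K$ in period $n$. By mixing, $E_0[\zeta(K_0)\beta(K_L)]\to0$ as $L\to\infty$. Fix $L\ge1$ such that

$$\Delta^*=\Delta-\sigma^2E_0[\zeta(K_0)\beta(K_L)]>0 .$$

*Step 3: a test process.* Take the vertices $W,R,U_1,\dots,U_k,Y$, with turns in this order. The edges are $W\to R\to U_j$, the edges $U_i\to Y$ for all $i$, the edges $U_i\to U_j$ for $i\ne j$, and $Y\to U_j$. The mechanisms are as follows.

- $W$ produces independent fair signs.
- $R$ has states $\pm1,\pm2$. Let $\tau(r)=1$ if $|r|=2$ and $\tau(r)=-1$ otherwise. Given the latest sign $w$, the state $r$ has probability $(2+w\tau(r))/8$. Write $\tau_n=\tau(R_n)$, so that $E[W_n\tau_n]=1/2$.
- For $i\ne j$, $U_i$ produces independent draws from $\nu_i$.
- In period $n$, $U_j$ produces a state $a$ with density

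$$1+\lambda\big[\tau_n\,\alpha(K_n,a)-\tau_{n-L}\,\zeta(K_{n-L})\,z(a)\big]. \tag{5}$$

Everything in (5) is available to $U_j$ at its turn, and for small $|\lambda|$ it defines a regular mechanism. The conditional mean of $z$ under (5) is

$$\lambda\sigma^2\big[\tau_n\zeta(K_n)-\tau_{n-L}\zeta(K_{n-L})\big].$$

Thus whatever $U_j$ adds to its mean is taken back $L$ periods later. It is balanced with zero coefficients and stock $-\lambda\sigma^2\sum_{l=0}^{L-1}\tau_{n-l}\zeta(K_{n-l})$. The mechanisms of $W$, $R$ and the other $U_i$ have constant conditional means, so they too are balanced with zero coefficients.

Let $E_\lambda$ denote stationary expectation in this process. At $\lambda=0$, the vertices $U_1,\dots,U_k,Y$ form the reference process and are independent of $(W,R)$. The constants in (3) are uniform for small $|\lambda|$, and each $P^nf$ is continuous in $\lambda$. Hence $E_\lambda f$ is continuous in $\lambda$ for each fading $f$.

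Let $H_n$ be the history of $Y$ after period $n$, and let $u^n$ be its input in that period. By (4),

$$X_{Y,n}-\bar y=D(H_{n-1},u^n)+s(H_{n-1})-s(H_n)+\eta_n,$$

where $\eta_n$ has mean zero given all turns before that of $Y$. For $i\neq j$, the term $D_i$ has mean zero given the turns before that of $U_i$. Given the turns before that of $U_j$, the term $D_j$ has mean $\lambda\Phi_n$, where

$$\Phi_n=\tau_n\psi(K_n)-\sigma^2\tau_{n-L}\,\zeta(K_{n-L})\,\beta(K_n).$$

So for every bounded $Z$ determined before the turn of $U_1$ in period $n$,

$$E_\lambda[Z(X_{Y,n}-\bar y)]=\lambda E_\lambda[Z\Phi_n]+E_\lambda[Z(s(H_{n-1})-s(H_n))]. \tag{6}$$

*Step 4: condition (ii) fails.* In this step only, replace every $\tau_n$ by $1$; the computations of Step 3 are unaffected. The long-run mean of each input is then the same for all small $\lambda$. By (6) with $Z=1$, the long-run mean of $Y$ is $\bar y+\lambda E_\lambda\Phi_0$, and $E_\lambda\Phi_0\to\Delta^*>0$ as $\lambda\to0$. So a small $\lambda\ne0$ changes the mean of $Y$ without changing the mean of any parent.

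*Step 5: condition (iv) fails.* The sign $W_0$ is centered and independent of all earlier turns. Hence $\Sigma_{WY}=\sum_{n\ge0}E_\lambda[W_0X_{Y,n}]$. Sum (6) over $n\geq0$ with $Z=W_0$. The stock terms telescope, $E_\lambda[W_0s(H_{-1})]=0$, and $E_\lambda[W_0s(H_n)]\to0$. Therefore

$$\Sigma_{WY}=\lambda\sum_{n\ge0}E_\lambda[W_0\Phi_n].$$

By (3), the $n$-th term is $O(\kappa^n)$ uniformly in small $\lambda$, so the sum is continuous in $\lambda$. At $\lambda=0$ only the terms $n=0$ and $n=L$ are non-zero, and they add up to $\Delta^*/2$. Thus $\Sigma_{WY}\ne0$ for all small $\lambda\ne0$.

The sign of each $R_n$ is fair and independent of $W$, so $\Sigma_{WR}=0$. The partial covariance of $W$ and $Y$ given $R$ therefore equals $\Sigma_{WY}$ and is not zero. But $R$ d-separates $W$ from $Y$, because the only edge at $W$ is $W\to R$ and $R$ has no other parent. ∎

For the remaining proofs, fix $G$ and $\mathbf N$. Let $\mathcal L$ be the linear space of pairs $(B,\Omega)$ in which $B$ is supported on the edges of $G$, and $\Omega$ is symmetric and vanishes off the diagonal except at confounded pairs. When $I-B$ is invertible, put

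$$\Sigma(B,\Omega)=(I-B)^{-1}\Omega(I-B)^{-\top}.$$

For each confounded pair $e=\{v,w\}$, choose a common ancestor $o_e$ and directed paths from $o_e$ to $v$ and to $w$, of total length $\ell_e$. If one member of the pair is outside $\mathbf N$, take that member as $o_e$ and take the path to it to be trivial.

**Lemma 6:** Let $(B,\Omega)\in\mathcal L$. Suppose that $|B|$ has spectral radius less than one, and that

$$d_v=\Omega_{vv}-\sum_{e\ni v}2^{\ell_e}|\Omega_e|>0\qquad\text{for all } v.$$

Then some regular process on $G$, with finitely many states and balanced mechanisms outside $\mathbf N$, has aggregate law $N(0,\Sigma(B,\Omega))$.

*Proof.* A state will consist of a value and a list of signs.

In every period, $o_e$ draws a fresh fair sign for the pair $e$. Each later vertex on each of the two chosen paths keeps a separate slot for that path. In this slot it copies the latest sign of its predecessor, correctly with probability $3/4$ and independently of everything else. Let $\xi^e_v$ be the sign at the end of the path to $v$. Each such sequence of signs is independent and fair, apart from an initial segment. The long-run covariance of $\xi^e_v$ and $\xi^e_w$ is $2^{-\ell_e}$, and signs for different pairs are independent.

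Choose numbers $\chi^e_v$ with $(\chi^e_v)^2=2^{\ell_e}|\Omega_e|$ and $\chi^e_v\chi^e_w=2^{\ell_e}\Omega_e$. After drawing its signs, $v$ draws a value with variance $d_v$ and mean

$$\sum_w b_{vw}\,x(u_w)+\sum_{e\ni v}\chi^e_v\,\xi^e_v. \tag{7}$$

This can be done with positive probabilities on a finite set, as follows. Put $r=(I-|B|)^{-1}\mathbf 1$, so that $|B|r=r-\mathbf 1$. Let the values of $v$ be the multiples of $\delta$ in $[-\Lambda r_v,\Lambda r_v]$, where $\delta^2/4<\min_vd_v$. Any mean $\bar x$ of the form (7) satisfies

$$|\bar x|\le\Lambda r_v-\Lambda+\sum_{e\ni v}|\chi^e_v|.$$

For large $\Lambda$, the point $(\bar x,\bar x^2+d_v)$ therefore lies in the interior of the convex hull of the points $(x,x^2)$, with $x$ ranging over the values of $v$. So it is a convex combination of those points with all weights positive.

If $v\notin\mathbf N$, all the signs in (7) are fresh, so the mechanism of $v$ is balanced with zero stock. For every $v$, the deviations of its values from (7) are martingale differences of variance $d_v$. They are uncorrelated with the deviations at other turns. They are also uncorrelated with all signs, because the signs evolve without regard to the values. Hence $\mathrm{Cov}((I-B)S(T))/T\to\Omega$, and Lemma 2 completes the proof. ∎

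**Proof of Theorem 3.** Every such aggregate law has the stated form by Theorem 1 and Lemmas 2 and 5. The converse is Lemma 6 with $\mathbf N=\emptyset$. ∎

**Proof of Theorem 4.** Let row $v$ of $B$ consist of the coefficients of $v$ if $v\notin\mathbf N$, and let it be zero otherwise. By Lemma 5, $I-B$ is invertible. Put $Q(T)=(I-B)S(T)$ and

$$\Omega=\lim \mathrm{Cov}(Q(T))/T=(I-B)\Sigma(I-B)^\top .$$

I first show that $(B,\Omega)\in\mathcal L$. Start from a fixed past, and generate each turn from its own independent uniform random variable. The path of a vertex is then a function of the uniform variables of its ancestors. Let $\mathcal F_v$ be the σ-field generated by the uniform variables of the non-descendants of $v$. For $v\notin\mathbf N$,

$$E[Q_v(T)\mid\mathcal F_v]=Tc_v+O(1), \tag{8}$$

with a uniformly bounded remainder. If the mechanism of $v$ is balanced, this holds because each $\eta_{v,t}$ has mean zero given $\mathcal F_v$ and the earlier turns. Otherwise $v$ lies on no cycle, so all its inputs are $\mathcal F_v$-measurable, and (8) follows from Lemma 3 by summing (2).

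Let $v$ and $w$ be distinct and not confounded. Up to interchanging them, one of three cases holds.

1. $v\notin\mathbf N$ and $w$ is not a descendant of $v$. Then $Q_w(T)$ is $\mathcal F_v$-measurable, and (8) gives $\mathrm{Cov}(Q_v(T),Q_w(T))=O(\sqrt T)$.
2. $v,w\notin\mathbf N$ and each is a descendant of the other. Then both lie on a cycle, so both mechanisms are balanced. By the proof of Theorem 1, the covariance is again $O(\sqrt T)$.
3. $v,w\in\mathbf N$ and they have no common ancestor. Then $Q_v(T)=S_v(T)$ and $Q_w(T)=S_w(T)$ are independent.

In every case $\Omega_{vw}=0$. This proves the first assertion of (a).

Next consider distinct $v,w\in\mathbf V$ and a set $\mathbf Z\subseteq\mathbf V$ containing neither. Let $\varphi(B,\Omega)$ be the minor of $\Sigma(B,\Omega)$ with rows $\{v\}\cup\mathbf Z$ and columns $\{w\}\cup\mathbf Z$. This is a rational function on $\mathcal L$. When $\Sigma(B,\Omega)$ is positive definite, it vanishes just when $v$ and $w$ are independent given $\mathbf Z$.

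The margin on $\mathbf V$ of any Gaussian linear SEM on $G^{\mathbf N}$ has covariance $\Sigma(B,\Omega)$ for some $(B,\Omega)\in\mathcal L$. Conversely, every pair in $\mathcal L$ with $I-B$ invertible and $\Omega$ strictly diagonally dominant with positive diagonal arises in this way. These pairs form a non-empty open subset of $\mathcal L$. By Lemma 1, $\varphi$ therefore vanishes identically if and only if $v$ and $w$ are d-separated given $\mathbf Z$ in $G^{\mathbf N}$. (This recovers the known rule for correlated errors; see Spirtes et al., 1998, and Koster, 1999.) In a Gaussian law, conditional independence of sets reduces to that of pairs, so (a) follows.

The pairs allowed in Lemma 6 also form a non-empty open subset of $\mathcal L$. Choose one at which all of the finitely many minors $\varphi$ that are not identically zero are non-zero. The resulting process proves (b). ∎

**Proof of Theorem 5.** Suppose $q$ is weakly balanced. In an acyclic graph its vertex is conserving. So (ii) follows from (8), which uses no assumption about the other vertices, and (iii) and (iv) follow from Theorem 4(a) with $\mathbf N=\emptyset$.

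Suppose $q$ is not weakly balanced, and apply Steps 1 and 2 of the proof of Theorem 2 to $q^\circ$. Since $q^\circ$ ignores past outputs, $s$ and $D$ depend only on inputs. If every $\Delta_j$ were zero, (4) would give (2). So some $\Delta_j$ is positive. The density (5) now makes no use of $Y$, so the edge $Y\to U_j$ can be deleted, and the test graph becomes acyclic. Steps 4 and 5 show that (ii) and (iv) fail for $q^\circ$ on this graph.

Now replace $q^\circ$ by $q$. The law of the other vertices does not change, because $Y$ has no children. By Lemma 3, the conditional expectation of $S_Y(T)$ given their paths changes by a bounded amount. So the long-run mean of $Y$ and the covariance $\Sigma_{WY}$ are unchanged. Hence (ii) and (iv) fail for $q$, and by Lemma 1 so does (iii). ∎
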